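# A Short Proof That Asymptotic Balance Suffices in Adaptive Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Earl and Deem gave a contraction condition for the convergence of a Monte Carlo method whose moves depend on its own histogram, and they argued that adaptive integration converges. We derive both results from one counting identity, which says that the histogram of a long block of steps nearly satisfies balance. Neither a Poisson equation nor a limiting differential equation is needed. Convergence is almost sure, and for adaptive integration we improve the original error estimate. The contraction condition must be made precise when the metric is not convex, and an example shows why.

## 1. Introduction

An adaptive simulation uses the states it has visited to decide how to move next. Its transition matrix changes at every step, so the usual argument from balance does not tell us what it samples. Earl and Deem [1] gave a general condition, which they credit to Aldous, under which such a simulation converges nonetheless.

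The guiding example is the adaptive integration method of Fasnacht, Swendsen, and Rosenberg [2]. As in [1], the state space is finite. Let $U$ be the energy, $\beta$ the inverse temperature, and $\lambda$ an order parameter with levels $\lambda_1,\dots,\lambda_n$. From the density $\rho$ observed so far, the method estimates the free energy by thermodynamic integration:

$$
\hat F[\rho](\lambda_j)=\sum_i w_{ji}\,
\frac{\sum_{x:\,\lambda(x)=\lambda_i}\rho(x)\,g(x)}{\sum_{x:\,\lambda(x)=\lambda_i}\rho(x)} . \tag{1}
$$

Here $g$ stands for $dU/d\lambda$, the $w_{ji}$ are fixed quadrature weights, and an unvisited level contributes zero. In the Metropolis version, a symmetrically proposed move is accepted with probability

$$
\mathrm{acc}(x\to y)=\min\Big\{1,\;e^{-\beta U(y)+\beta U(x)+\beta\hat F[\rho](\lambda(y))-\beta\hat F[\rho](\lambda(x))}\Big\}. \tag{2}
$$

The exact free energy $F$ on the grid is Eqn. 1 evaluated at the Boltzmann distribution. The desired limit is

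$$
\rho_\infty(x)\propto e^{-\beta U(x)+\beta F(\lambda(x))}. \tag{3}
$$

The derivation in [1] drops error terms and, for adaptive integration, replaces a difference equation by a differential equation. The standard rigorous treatment of such chains goes back to Métivier and Priouret [3] and Benaïm [4]; see also Del Moral and Miclo [5] and Benaïm and Raimond [6]. One solves the Poisson equation of each frozen matrix and controls how the solution varies with the density. One then shows that the density tracks a flow, and applies a theorem on the limit sets of such approximate trajectories. Laitinen and Vihola [7] and Prado and Rosales [8] give streamlined accounts of the Poisson equation step. Benaïm, Bréhier, and Monmarché [9] follow the whole route for a diffusion analogue of adaptive integration.

Our proof omits all of these steps, but its ingredients have precedents. The division into blocks is from [1]. Identifying occupation measures as stationary by a martingale argument is the idea behind the averaging methods of Kushner and Shwartz [10] and Borkar [11], which still pass to a limiting dynamics. The last-exit argument is of the kind used by Nurminskii [12] and Chen [13]. What we add is a direct combination of these ideas, in which a single block of length proportional to the elapsed time is compared with the contraction condition.

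In Sec. 2 we prove the general convergence theorem. In Sec. 3 we treat adaptive integration. In Sec. 4 we discuss the argument and the precise form of the condition.

## 2. Theory

Densities are probability row vectors, and $\delta_x$ is the point mass at $x$. We write $\|\cdot\|$ for the $\ell^1$ norm of a vector and the largest absolute row sum of a matrix. Given the past, the state $x_{t+1}$ is drawn from row $x_t$ of a transition matrix $A[\rho_t]$, and

$$\rho_{t+1}=\frac{t\rho_t+\delta_{x_{t+1}}}{t+1}.$$

The initial time, state, and density are arbitrary. Where [1] assumes that $A$ is smooth, we ask only that it be continuous on the positive densities. We keep the irreducibility assumption of [1]: for some $c>0$ and some integer $\ell$,

$$
\mathrm{Prob}[x_{t+\ell}=y\mid x_t=x,\ \rho_t=\rho]\ge c\qquad\text{for all }x,y,\rho,t. \tag{4}
$$

We quote two results. One is Brouwer's theorem, that a continuous self-map of a nonempty compact convex subset of $\mathbb R^d$ has a fixed point. The other is Azuma's inequality [14], that a sum of $m$ martingale differences bounded by 1 exceeds $r$ in modulus with probability at most $2e^{-r^2/2m}$. With the Borel–Cantelli lemma, the latter gives the strong law for such sums.

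Applying this strong law to the visits to $y$ along each residue class of times modulo $\ell$, we obtain from Eqn. 4 that $\liminf\rho_t(y)\ge c$ almost surely. All limit points of $\rho_t$ are therefore positive.

Next fix a positive density $p$ and put $A=A[p]$. Letting $t\to\infty$ in Eqn. 4 shows that all entries of $A^\ell$ are at least $c$. Hence $A^\ell$ shrinks vectors of sum zero by a factor of at most $1-c$, and $A$ has a unique stationary density $\rho^*[p]$, with entries at least $c$. For any density $\nu$,

$$\|\nu-\rho^*[p]\|\le\|\nu-\nu A^\ell\|+\|(\nu-\rho^*[p])A^\ell\|\le \ell\|\nu-\nu A\|+(1-c)\|\nu-\rho^*[p]\|.$$

Thus a density that nearly satisfies balance is nearly stationary:

$$
\|\nu-\rho^*[p]\|\le\frac{\ell}{c}\,\|\nu-\nu A[p]\|. \tag{5}
$$

Taking $\nu=\rho^*[q]$ gives $\|\rho^*[q]-\rho^*[p]\|\le(\ell/c)\|A[q]-A[p]\|$, so $\rho^*$ is continuous.

Now let $\nu_{M,m}$ be the normalized histogram of $x_{M+1},\dots,x_{M+m}$. Then

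$$
\rho_{M+m}=\frac{M}{M+m}\,\rho_M+\frac{m}{M+m}\,\nu_{M,m}, \tag{6}
$$

and in particular $\|\rho_{M+m}-\rho_M\|\le 2m/(M+m)$. Every arrival in the block is followed by a departure, except at its ends. With sums over $M\le k<M+m$, this gives the identity

$$
m(\nu_{M,m}-\nu_{M,m}A)=\sum_k\big(\delta_{x_{k+1}}-\delta_{x_k}A[\rho_k]\big)+\sum_k\delta_{x_k}\big(A[\rho_k]-A\big)+(\delta_{x_M}-\delta_{x_{M+m}})A. \tag{7}
$$

The last term has norm at most 2. The first is a sum of martingale differences that does not involve $p$. Each of its coordinates exceeds $\sqrt{6m\ln M}$ in modulus with probability at most $2M^{-3}$, which is summable over all pairs $m\le M$. By Borel–Cantelli and Eqn. 5, almost surely, for all large $M$, all $1\le m\le M$, and all positive $p$,

$$
\|\nu_{M,m}-\rho^*[p]\|\le C\Big(\sqrt{\tfrac{\ln M}{m}}+\max_{M\le k\le M+m}\|A[\rho_k]-A[p]\|\Big), \tag{8}
$$

where $C$ is a constant.

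The condition of [1] is that, in some metric $D$, the distance between any two densities initially decreases as each is moved toward its image under $\rho^*$. We take $D$ to be continuous on the positive densities, and we require the decrease to tolerate a small error in the image. Precisely, for any positive $p\ne q$ there is $\delta>0$ such that

$$
D\big[(1-u)p+u\nu,\ (1-u)q+u\rho^*[q]\big]<D[p,q] \tag{9}
$$

for all $0<u<\delta$ and all densities $\nu$ with $\|\nu-\rho^*[p]\|<\delta$. As we check at the end of this section, the tolerance is automatic for convex metrics, and for Lipschitz metrics when the initial slope is negative. It cannot be omitted in general (Sec. 4).

**Theorem 1.** *Under Eqns. 4 and 9, $\rho^*$ has a unique positive fixed point $\rho_\infty$. From any initial condition, $\rho_t\to\rho_\infty$ almost surely, and the law of $x_t$ tends to $\rho_\infty$. Balance holds asymptotically: $\rho_\infty A[\rho_t]\to\rho_\infty$ almost surely.*

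*Proof.* Brouwer's theorem, applied to the densities with all entries at least $c$, gives a fixed point $\rho_\infty$. Two distinct fixed points would violate Eqn. 9. Put $V(p)=D[p,\rho_\infty]$, and fix a run for which Eqn. 8 holds and all limit points are positive.

Suppose that $\rho_M\to p\ne\rho_\infty$ along a sequence of times $M$. Take $\delta$ from Eqn. 9 with $q=\rho_\infty$. Fix a small $u>0$ and let $m=\lfloor uM/(1-u)\rfloor$. For large $M$, the densities $\rho_M,\dots,\rho_{M+m}$ lie within $3u$ of $p$. If $u$ is small enough, Eqn. 8 and the continuity of $A$ then give $\|\nu_{M,m}-\rho^*[p]\|\le\delta/2$ for large $M$. By Eqn. 6, every limit point of $\rho_{M+m}$ is $(1-u)p+u\nu$ for some $\nu$ within $\delta/2$ of $\rho^*[p]$. So Eqn. 9 gives, for every sufficiently small $u$,

$$
\limsup V(\rho_{M+m})<V(p). \tag{10}
$$

It follows that a limit point minimizing $V$ must be $\rho_\infty$. Hence $\liminf V(\rho_t)=0$.

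Suppose now that $V(\rho_t)>2a>0$ for infinitely many $t$. For each large such $t$, let $M$ be the last earlier time with $V(\rho_M)\le a$. These times tend to infinity, and along a subsequence $\rho_M\to p$. Since also $\rho_{M+1}\to p$, we have $V(p)=a$. Choose $u$ so small that Eqn. 10 holds and $V<2a$ within distance $3u$ of $p$. Then $M+m<t$ for large $M$, so $V(\rho_{M+m})>a$ by the choice of $M$. This contradicts Eqn. 10. Therefore $V(\rho_t)\to0$, and $\rho_t\to\rho_\infty$.

Finally, $A[\rho_t]\to A[\rho_\infty]$, which gives asymptotic balance. By bounded convergence, the law $\mu_t$ of $x_t$ satisfies $\mu_{t+1}=\mu_tA[\rho_\infty]+o(1)$. Thus $\|\mu_{t+\ell}-\rho_\infty\|\le(1-c)\|\mu_t-\rho_\infty\|+o(1)$, and $\mu_t\to\rho_\infty$. ∎

To compare Eqn. 9 with the wording of [1], let $f(u)$ be its left side at $\nu=\rho^*[p]$.

Suppose first that $D$ is jointly convex, as is every metric given by a norm, and that $f(u_0)<f(0)$ for some $u_0$. By continuity the inequality at $u_0$ persists for nearby $\nu$, and by convexity it extends to all $0<u\le u_0$. So Eqn. 9 is then exactly the condition of [1]. Taking $u_0=1$, we also recover for convex $D$ the simpler criterion of [1],

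$$
D\big[\rho^*[p],\rho^*[q]\big]<D[p,q]\qquad(p\ne q). \tag{11}
$$

Suppose instead that $D$ is locally Lipschitz off the diagonal and $f'(0^+)<0$. Replacing $\rho^*[p]$ by $\nu$ changes $f(u)$ by $O(u\delta)$, so Eqn. 9 holds for small $\delta$.

## 3. Application to Adaptive Monte Carlo

For adaptive integration no metric is needed. We allow any moves for which $A[\rho]$ is a locally Lipschitz function of $\hat F[\rho]$, satisfies balance for the weights $e^{-\beta U+\beta\hat F[\rho](\lambda)}$, and obeys Eqn. 4. Detailed balance is not required.

The rule in Eqn. 2 qualifies whenever its proposal matrix $Q$ has a power with positive entries. Indeed, $\hat F$ is bounded uniformly in $\rho$, so $A[\rho]\ge\kappa Q$ entrywise for a fixed $\kappa>0$.

**Theorem 2.** *Let $\epsilon_t=t^{-1/3}\sqrt{\ln t}$, and let $\rho_\infty$ be given by Eqn. 3. From any initial condition, almost surely,*

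$$
\hat F[\rho_t]=F+O(\epsilon_t),\qquad \rho_t=\rho_\infty+O(\epsilon_t), \tag{12}
$$

*with constants that may depend on the run. The law of $x_t$ tends to $\rho_\infty$, and balance holds asymptotically.*

*Proof.* On the densities that give each level mass at least $c/2$, the maps $\hat F$ and $A$ are Lipschitz. Almost surely $\rho_t$ is positive and lies in this set for all large $t$.

Let $\Pi$ be the linear map that keeps the mass of each level and redistributes it within that level in proportion to $e^{-\beta U}$. The bias is constant on each level, and Eqn. 1 involves only proportions within levels. So for positive $\rho$,

$$
\Pi\rho^*[\rho]=\rho^*[\rho],\qquad \hat F[\Pi\rho]=F,\qquad \rho^*[\Pi\rho]=\rho_\infty. \tag{13}
$$

Cut the run at the times $M_j=j^3$, into blocks of lengths $m_j=3j^2+3j+1$. Within block $j$ the density moves by $O(1/j)$. By Eqn. 8 with $p=\rho_{M_j}$, the histogram of this block is $\rho^*[\rho_{M_j}]+O(\sqrt{\ln j}/j)$. A fixed initial segment and the unfinished last block contain $O(t^{2/3})$ steps. Summing over the remaining blocks gives

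$$
\rho_t=\sum_j\frac{m_j}{t}\,\rho^*[\rho_{M_j}]+O(\epsilon_t). \tag{14}
$$

The sum is fixed by $\Pi$, so $\rho_t-\Pi\rho_t=O(\epsilon_t)$. By Eqn. 13 and the Lipschitz bounds, $\hat F[\rho_t]=F+O(\epsilon_t)$ and $\rho^*[\rho_t]=\rho_\infty+O(\epsilon_t)$. Inserting the last estimate into Eqn. 14 gives $\rho_t=\rho_\infty+O(\epsilon_t)$. The remaining claims follow as in the last paragraph of the proof of Theorem 1. ∎

The order of this argument, first within levels and then between them, is that of [1]. The final error estimate there contains both $m^2/t$ and $1/\sqrt m$, whose sum is at least $t^{-1/5}$ for every block length $m$. Eqn. 12 is therefore stronger. We do not claim that its exponent is optimal.

## 4. Discussion

The proof is short because Eqn. 7 involves only one step of the transition matrix. Comparing products of $m$ matrices, as in [1], costs an error $m^2/M$ and forces the blocks to be short. Here the corresponding error is $m/M$ for Lipschitz $A$, so a block can be a fixed fraction of the run. One block then produces a definite decrease of $V$, and no trajectory has to be followed.

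It remains to justify our reading of the contraction condition. Two examples, neither used above, show that for an unrestricted metric the criteria of [1] are not sufficient as literally worded.

In both, we identify the densities on four states with the points $y=(\zeta,z)\in\mathbb C\times\mathbb R$ of a tetrahedron $T$. We choose a smooth map $\rho^*$ from $T$ to its interior, with $0$ as its only fixed point, and let every row of $A[y]$ equal $\rho^*[y]$. Then Eqn. 4 holds with $\ell=1$.

Suppose that a smooth function $H:T\to[0,1]$ vanishes at $0$, attains the value 1, and satisfies $\nabla H\cdot(\rho^*[y]-y)\ge0$. Taylor's formula gives $E[H(\rho_{t+1})\mid\text{past}]\ge H(\rho_t)-O(t^{-2})$. At a given large time, $H(\rho_t)>3/4$ with positive probability. Conditionally on this event, $E\,H(\rho_t)\ge1/2$ ever after. So the existence of $H$ rules out almost sure convergence to $0$.

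*Eqn. 11 is not sufficient for a general metric.* Let $T$ contain the ball $|y|\le2$, and let $N$ be the tube $\big||\zeta|-1\big|<1/20$, $|z|<1/20$. Take a smooth $\chi$ with values in $[0,1]$, supported in $N$ and equal to 1 on a thinner tube. Set

$$\rho^*[y]=\big(\chi(y)(1+i)\zeta,\ \chi(y)(1-\chi(y))\big).$$

This point never lies in $N$, so every iteration of $\rho^*$ reaches $0$ in two steps. Hence $\rho^*$ contracts the metric $|y-y'|+2|\rho^*[y]-\rho^*[y']|$ by a factor $1/2$. On the thinner tube, however, $\rho^*[y]-y=(i\zeta,-z)$. We may thus take $H=\theta(|\zeta|-1)\theta(z)$, where $\theta$ is a narrow smooth unimodal bump with peak $\theta(0)=1$.

*Initial decrease with zero slope is not sufficient, even for a Lipschitz metric.* Put

$$R=|\zeta|^2,\qquad w=z-R,\qquad s=|\zeta|(R+2w),\qquad \Gamma=\{w=0,\ R\le1\}.$$

Let $W=w^2+\eta(R)$, where $\eta$ is smooth, vanishes for $R\le1$, has $\eta'>0$ for $R>1$, and equals $R^2$ for large $R$. Then $\nabla W$ vanishes only on $\Gamma$, and $y\cdot\nabla W=2w^2-2Rw+2R\eta'(R)$ is positive for $|y|\ge r_0$, say. Let $T$ contain the ball $|y|\le r_0$ in its interior, and let $B\supset T$ be a ball centered at $0$.

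Where $3R+2w>0$, define a field $v$ by $\dot\zeta=2w\zeta/(3R+2w)$ and $\dot w=-w$. It conserves $s$. Let $Z\supset\Gamma$ be the closure of $\{0<s<1\}$. On $Z\setminus\Gamma$ we have $3R+2w>0$ and $w\ne0$, with $w<0$ if $R>1$. It follows that $v\cdot\nabla W<0$ there. Set

$$
h=(i\zeta,0)+\chi_1v-\chi_2\nabla W-\chi_3y, \tag{15}
$$

with smooth $\chi_j\ge0$ chosen as follows:

- $\chi_1$ is positive exactly where $v$ is defined and $v\cdot\nabla W<0$, and decays fast enough to make $\chi_1v$ smooth.
- $\chi_2$ is positive exactly off $Z$.
- $\chi_3$ vanishes for $|y|\le r_0$, and is so large on $\partial T$ and $\partial B$ that $h$ points strictly inward there.

Then $h=(i\zeta,0)$ on $\Gamma$, and $h\cdot\nabla W<0$ elsewhere. We take $\rho^*[y]=y+\varepsilon h(y)$ with $\varepsilon$ small.

Let $\phi_t$ be the flow of $h$, and put $a_0=\zeta\min\{\max(R+2w,0),1/|\zeta|\}$. While $|y|\le r_0$, the flow turns $\zeta$ at unit angular speed and conserves $s$ wherever $0<s<1$. It therefore multiplies $a_0$ by $e^{it}$. Since $W$ decreases to $0$ uniformly on $B$, the Lipschitz function $a=a_0\circ\phi_{2\pi k}$, for a large integer $k$, equals $a_0$ near $\Gamma$ and satisfies $a\circ\phi_t=e^{it}a$ on $B$.

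Because $W$ grows along backward orbits, each $y\in B\setminus\Gamma$ is $\phi_\tau(b)$ for unique $\tau\ge0$ and $b\in\partial B$. Put $G(y)=e^{-L\tau}b$, where $L$ is a Lipschitz constant of $h$ on $B$, and put $G=0$ on $\Gamma$. Then $G$ is continuous and $G\circ\phi_t=e^{-Lt}G$. The derivative of $\phi_{-\tau}$ has norm at most $e^{L\tau}$, so $G$ has bounded derivative off $\Gamma$ and is Lipschitz. Moreover, $G$ is injective and nonzero off $\Gamma$, while $a=R\zeta$ is injective on $\Gamma$. Hence

$$D[y,y']=\big(|a(y)-a(y')|^2+|G(y)-G(y')|^2\big)^{1/2}$$

is a Lipschitz metric.

Along the line $y+uh(y)$, the pair $(a,G)$ has derivative $(ia(y),-LG(y))+O(u)$ for almost every $u$. For two distinct points not both on $\Gamma$, this gives

$$dD^2/du=-2L|G(y)-G(y')|^2+O(u).$$

On $\Gamma$, direct substitution gives $a(y+uh(y))=(1+iu)(1-u^2)a(y)$ for small $u$. So for two distinct points of $\Gamma$,

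$$dD^2/du=-2u|a(y)-a(y')|^2+O(u^3).$$

Every distance therefore initially decreases. Yet $H=\theta(|a|-1/2)$ is smooth and constant along the flow, so almost sure convergence fails.

The conclusion of Earl and Deem thus stands once the contraction is required to survive a small sampling error, as it always does in a norm. For adaptive integration it stands with no contraction hypothesis at all.

## References

1. D. J. Earl and M. W. Deem, Markov chains of infinite order and asymptotic satisfaction of balance: application to the adaptive integration method, arXiv:physics/0411150 (2004).
2. M. Fasnacht, R. H. Swendsen, and J. M. Rosenberg, Adaptive integration method for Monte Carlo simulations, *Phys. Rev. E* **69**, 056704 (2004).
3. M. Métivier and P. Priouret, Théorèmes de convergence presque sûre pour une classe d'algorithmes stochastiques à pas décroissant, *Probab. Theory Related Fields* **74**, 403 (1987).
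4. M. Benaïm, Vertex-reinforced random walks and a conjecture of Pemantle, *Ann. Probab.* **25**, 361 (1997).
5. P. Del Moral and L. Miclo, On convergence of chains with occupational self-interactions, *Proc. R. Soc. Lond. A* **460**, 325 (2004).
6. M. Benaïm and O. Raimond, A class of non homogeneous self interacting random processes with applications to learning in games and vertex-reinforced random walks, arXiv:0806.0806 (2008).
7. P. Laitinen and M. Vihola, An invitation to adaptive Markov chain Monte Carlo convergence theory, arXiv:2408.14903 (2024).
8. F. P. A. Prado and R. A. Rosales, The Clark–Kushner condition for interacting reinforced random walks on finite graphs, arXiv:2606.05377 (2026).
9. M. Benaïm, C.-E. Bréhier, and P. Monmarché, Analysis of an Adaptive Biasing Force method based on self-interacting dynamics, arXiv:1910.04428 (2019).
10. H. J. Kushner and A. Shwartz, An invariant measure approach to the convergence of stochastic approximations with state dependent noise, *SIAM J. Control Optim.* **22**, 13 (1984).
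11. V. S. Borkar, Stochastic approximation with "controlled Markov" noise, *Systems Control Lett.* **55**, 139 (2006).
12. E. A. Nurminskii, Convergence conditions for nonlinear programming algorithms, *Cybernetics* **8**, 959 (1972).
13. H.-F. Chen, *Stochastic Approximation and Its Applications* (Kluwer, Dordrecht, 2002).
14. K. Azuma, Weighted sums of certain dependent random variables, *Tôhoku Math. J.* **19**, 357 (1967).
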